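# A SHORT PROOF OF GLOBAL AND SUPERLINEAR CONVERGENCE OF BROYDEN'S METHOD FOR VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the two convergence theorems of Yang and Li for their damped Broyden method for the KKT system of a variational inequality. We assume that the subproblems are solvable, that a level set of the residual is bounded, and that the Jacobian of the Lagrangian map is Lipschitz on bounded sets. The residual tends to zero if the iterates approach a regular point along a subsequence on which the relative secant error tends to zero. If the whole sequence converges to a regular point, it converges Q-superlinearly, without strict complementarity. Both results follow from one lower bound on the step, which rests on two sign properties of the subproblem.

*Key words*: Variational inequality, Broyden's method, derivative-free line search, global convergence, superlinear convergence

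## 1. Introduction

Let $f:R^n\to R^n$ be of class $C^1$, let $g:R^n\to R^m$ and $h:R^n\to R^l$ be of class $C^2$, and put $X=\{x: g(x)\le 0,\ h(x)=0\}$. The variational inequality $\mathrm{VI}(X,f)$ asks for a point $x\in X$ with

$$(y-x)^Tf(x)\ge 0,\quad \forall y\in X. \tag{1.1}$$

Background on this problem can be found in [5].

Quasi-Newton methods for (1.1) go back to Josephy [7]. Local theories based on nonsmooth equations were developed in [6, 8, 16]. For smooth equations, Griewank [4] globalized Broyden's method by a line search that needs no derivatives. Li and Fukushima [10] gave another such line search, and later treated semismooth equations by smoothing [11].

Yang and Li [17] combined Broyden's update, the subproblem of Pang's damped Newton method [14], and the line search of [12]. Their main results are a global convergence theorem [17, Theorem 3.1] and a superlinear convergence theorem [17, Theorem 4.2]. Their proof, the only one we know for this algorithm, compares the computed direction with the exact Newton direction. This requires existence, boundedness and stability results for mixed linear complementarity problems from [13, 14]. The numerator and denominator of the line search test are then expanded over the index sets of a limit point. The estimate for the Broyden matrices and the final superlinear argument are obtained by analogy with [9] and [12].

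In this paper we prove both theorems from first principles. The main point is Lemma 3.4, which extracts two sign properties from each row of the subproblem. The first shows that the direction is a quasi-Newton step for one of finitely many *smooth* systems, and is no longer than a multiple of the residual when that system is well approximated and well conditioned. Together, the two properties give a single descent inequality, valid at every iterate and on both sides of every kink. As a result, the exact Newton direction, the stability theory and the expansions over limiting index sets are all unnecessary. One step bound, Lemma 3.5, serves both theorems. The hypotheses also become slightly weaker, as noted after Assumptions A and B and Theorem 3.1.

Several ingredients are old, although we prove all that we use. The projection identity behind Lemma 3.3 is classical [1, 2]. The passage from square-summable steps to small average secant errors, and from there to finite length and superlinear convergence, follows the smooth theory [4, 9, 10], as does [17]. Working with finitely many smooth pieces is the approach of Kojima and Shindo [8]; see also [16]. Imposing inequalities at negative kinks to obtain descent is Pang's idea [14], and it is developed further for Newton's method in [3].

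Section 2 recalls the algorithm. Section 3 treats global convergence, and Section 4 the rate.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm or its operator norm, $\|\cdot\|_F$ is the Frobenius norm, and minima of vectors are taken componentwise. A prime denotes the Jacobian and $\nabla$ its transpose. For $z=(x,u,v)\in R^{n+m+l}$, put $L(z)=f(x)+\nabla g(x)u+\nabla h(x)v$ and

$$P(z)=\begin{pmatrix}L(z)\\ u\\ -h(x)\end{pmatrix},\quad Q(z)=\begin{pmatrix}L(z)\\ -g(x)\\ -h(x)\end{pmatrix},\quad H=\min(P,Q),\quad \theta=\tfrac12\|H\|^2 .$$

The KKT points of $\mathrm{VI}(X,f)$ are the zeros of $H$. For $I\subseteq\{1,\dots,m\}$, let $F_I$ be the $C^1$ map obtained from $P$ by replacing $u_i$ with $-g_i(x)$ for each $i\in I$.

Define

$$\bar\alpha(z)=\{i: u_i>-g_i(x),\ u_i\ge0\},\qquad \bar\gamma(z)=\{i: u_i<-g_i(x),\ g_i(x)\le 0\}.$$

The remaining indices form $\bar\beta(z)$. Thus $i\in\bar\beta(z)$ means that $u_i$ and $-g_i(x)$ are equal or are both negative. Given $z^k$ and a matrix $B_k\in R^{n\times n}$, the subproblem for $d^k=(y^k,\mu^k,\nu^k)$ is

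$$\begin{cases}
L(z^k)+B_ky^k+\nabla g(x^k)\mu^k+\nabla h(x^k)\nu^k=0,\\
g_i(x^k)+\nabla g_i(x^k)^Ty^k=0, & i\in\bar\alpha(z^k),\\
\min\big(u_i^k+\mu_i^k,\,-g_i(x^k)-\nabla g_i(x^k)^Ty^k\big)=0, & i\in\bar\beta(z^k),\\
u^k_i+\mu^k_i=0, & i\in\bar\gamma(z^k),\\
h(x^k)+\nabla h(x^k)^Ty^k=0.
\end{cases}\tag{2.1}$$

Write $H^k=H(z^k)$ and $\theta_k=\theta(z^k)$. Fix numbers $\sigma_k>0$ with $\sum_k\sigma_k\le\sigma<\infty$, and let

$$q_k(\lambda)=\frac{(H^k)^T\big(H^k-H(z^k+\lambda d^k)\big)+\frac12\sigma_k\|H^k\|^2}{\max\big\{\|H^k-H(z^k+\lambda d^k)\|^2,\ \min(\|\lambda d^k\|^2,\frac23\|H^k\|^2)\big\}}.\tag{2.2}$$

**Algorithm 1** (Yang and Li [17])

The data are $\rho\in(0,1)$, $\epsilon\in(0,\frac16)$, $z^0$ and $B_0$. For $k=0,1,\dots$ do the following.

**Step 1.** Stop if $H^k=0$. Otherwise take any solution $d^k$ of (2.1).

**Step 2.** Let $\lambda_k$ be the largest $\lambda\in\{1,\rho,\rho^2,\dots\}$ with $q_k(\lambda)\ge\frac12+\epsilon$, and put $z^{k+1}=z^k+\lambda_kd^k$.

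**Step 3.** Put $s^k=x^{k+1}-x^k$ and $r_k=L(x^{k+1},u^k,v^k)-L(z^k)$. If $s^k=0$, keep $B_{k+1}=B_k$. Otherwise put

$$B_{k+1}=B_k+\frac{(r_k-B_ks^k)(s^k)^T}{\|s^k\|^2}.$$

If $H^k\ne0$, then (2.1) forces $d^k\neq0$. The denominator in (2.2) is therefore positive, and $q_k(\lambda)\to+\infty$ as $\lambda\to0^+$. Hence Step 2 is well defined.

## 3. Global Convergence

As in [17], the following is assumed from now on.

**Assumption A0.** Every subproblem (2.1) that arises has a solution.

If the algorithm stops, it has found a KKT point, so we suppose that it does not stop. Put $\delta_k=\|z^{k+1}-z^k\|$. The letter $C$ denotes positive constants that may change from line to line. Neither these nor the constants in $O(\cdot)$ depend on $k$ or $\lambda$.

**Lemma 3.1.** *For every $k$,*

$$\theta_{k+1}\le(1+\sigma_k)\theta_k-\epsilon\min(\delta_k^2,\theta_k).\tag{3.1}$$

*Consequently $\theta_j\le e^\sigma\theta_k$ for $j\ge k$, and $\sum_k\min(\delta_k^2,\theta_k)<\infty$.*

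*Proof.* Let $D$ be the denominator of $q_k(\lambda_k)$. The numerator equals

$$(1+\sigma_k)\theta_k-\theta_{k+1}+\tfrac12\|H^k-H^{k+1}\|^2,$$

and its last term is at most $D/2$. So Step 2 gives $(1+\sigma_k)\theta_k-\theta_{k+1}\ge\epsilon D\ge\epsilon\min(\delta_k^2,\theta_k)$. The bound on $\theta_j$ follows from $1+\sigma_k\le e^{\sigma_k}$. Summing (3.1) gives $\epsilon\sum_k\min(\delta_k^2,\theta_k)\le(1+\sigma e^\sigma)\theta_0$. □

Next we recall the regularity condition of [14, 17]. Let

$$\alpha_+(z)=\{i:u_i>-g_i(x),\ u_i>0\},\qquad\gamma_+(z)=\{i:u_i<-g_i(x),\ g_i(x)<0\},$$

let $\tilde\beta(z)$ consist of all other indices, and put

$$A(z)=\begin{pmatrix}\nabla_xL(z)^T&\nabla g_{\alpha_+(z)}(x)&\nabla h(x)\\-\nabla g_{\alpha_+(z)}(x)^T&0&0\\-\nabla h(x)^T&0&0\end{pmatrix},\qquad G(z)=\begin{pmatrix}\nabla g_{\tilde\beta(z)}(x)\\0\\0\end{pmatrix}.$$

**Definition 3.1.** *A point $z$ is regular if $A(z)$ is nonsingular and $G(z)^TA(z)^{-1}G(z)$ is a P-matrix, that is, all its principal minors are positive.*

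Given a regular point $z^*$, call a set $I$ *admissible* if it contains $\alpha_+(z^*)$ and is disjoint from $\gamma_+(z^*)$.

**Lemma 3.2.** *Let $z^*$ be regular. There are a ball $U$ centred at $z^*$ and a number $\kappa>0$ such that, for all $z\in U$:*

(1) *every set $I$ containing $\bar\alpha(z)$ and disjoint from $\bar\gamma(z)$ is admissible;*

(2) *for every admissible $I$ and every vector $d$,*

$$\|d\|\le\kappa\|F_I'(z)d\|,\qquad\|z-z^*\|\le\kappa\|F_I(z)-F_I(z^*)\|.$$

*Proof.* The sets $\alpha_+$ and $\gamma_+$ are defined by strict inequalities. Hence $\alpha_+(z^*)\subseteq\bar\alpha(z)$ and $\gamma_+(z^*)\subseteq\bar\gamma(z)$ for $z$ near $z^*$, which gives (1).

Let $I$ be admissible, so that $S=I\setminus\alpha_+(z^*)\subseteq\tilde\beta(z^*)$. Suppose $F_I'(z^*)(y,\mu,\nu)=0$. Write $w=(y,\mu_{\alpha_+(z^*)},\nu)$ and $A=A(z^*)$, and let $G_S$ consist of the columns of $G(z^*)$ indexed by $S$. Then

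$$\mu_i=0\ \ (i\notin I),\qquad Aw+G_S\mu_S=0,\qquad G_S^Tw=0 .$$

Thus $G_S^TA^{-1}G_S\mu_S=0$. Regularity gives $\mu_S=0$, and then $w=0$.

The finitely many matrices $F_I'(z^*)$ are therefore nonsingular. Choose $\kappa$ so that their singular values are at least $2/\kappa$, and shrink $U$ so that $\|F_I'(z)-F_I'(z^*)\|\le1/\kappa$ on $U$. Then $F_I'(z)$ and $\int_0^1F_I'(z^*+t(z-z^*))\,dt$ have singular values at least $1/\kappa$. This proves (2). □

Only the nonvanishing of the principal minors was used, as in the b-regularity condition of [15].

**Assumption A.** (1) The set $\Omega=\{z:\theta(z)\le e^\sigma\theta_0\}$ is bounded.

(2) $\nabla_xL$ is Lipschitz on bounded sets.

In [17], $\nabla_xL$ is assumed to be globally Lipschitz. Under Assumption A, the iterates lie in $\Omega$ by Lemma 3.1, and $H$, $P'$, $Q'$ and all $F_I'$ are Lipschitz on bounded sets.

Put $J_k=\nabla_xL(z^k)^T$ and $E_k=B_k-J_k$. Define the relative secant error and the relative Jacobian error by

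$$\eta_k=\frac{\|r_k-B_ks^k\|}{\|s^k\|},\qquad\zeta_k=\frac{\|E_ky^k\|}{\|y^k\|}=\frac{\|E_ks^k\|}{\|s^k\|}.$$

Both are taken to be $0$ when $s^k=\lambda_ky^k$ vanishes.

**Lemma 3.3.** *Under Assumption A, we have $|\eta_k-\zeta_k|\le C\delta_k$ and*

$$\Big(\sum_{k<p}\zeta_k^2\Big)^{1/2}\le\|E_0\|_F+C\sum_{k<p}\delta_k\quad\text{for all }p.\tag{3.2}$$

*In particular, if $\sum_k\delta_k^2<\infty$, then $\sum_{k<p}\zeta_k^2=o(p)$.*

*Proof.* Taylor's formula gives $\|r_k-J_ks^k\|\le C\|s^k\|^2$, whence the first claim. Let $\Pi_k$ be the orthogonal projector onto the span of $s^k$. Since also $\|J_{k+1}-J_k\|\le C\delta_k$, Step 3 gives

$$E_{k+1}=(E_k-E_k\Pi_k)+R_k,\qquad\|R_k\|_F\le C\delta_k .$$

By Pythagoras' theorem, $\|E_k-E_k\Pi_k\|_F^2+\zeta_k^2=\|E_k\|_F^2$. Let $t_p$ be the Euclidean norm of the tuple $(E_p,\zeta_0,\dots,\zeta_{p-1})$. The tuple $(E_p-E_p\Pi_p,\zeta_0,\dots,\zeta_p)$ has the same norm, so $t_{p+1}\le t_p+C\delta_p$. This proves (3.2).

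Finally, $\sum_{k<p}\delta_k\le\sum_{k<j}\delta_k+\sqrt p\,(\sum_{k\ge j}\delta_k^2)^{1/2}$ for every $j$. So square summability implies $\sum_{k<p}\delta_k=o(\sqrt p)$. □

We can now state the global convergence theorem.

**Theorem 3.1.** *Let Assumptions A0 and A hold.*

(1) *If $\theta_k\not\to0$, then $\eta_k\to0$ along some infinite index set $K$.*

(2) *Let $K$ be any infinite index set along which $\eta_k\to0$. If $\{z^k\}_{k\in K}$ has a regular accumulation point, then $\theta_k\to0$, and so every accumulation point of $\{z^k\}$ is a KKT point of $\mathrm{VI}(X,f)$.*

*In particular, $\theta_k\to0$ if all accumulation points of $\{z^k\}$ are regular.*

Theorem 3.1 of [17] is part (2) under the additional hypothesis that $\theta_{k+1}\le(1+\sigma_k-\frac43\epsilon)\theta_k$ for only finitely many $k$.

The proof needs two more lemmas. Put $\xi^k=(E_ky^k,0,0)$, so that $\|\xi^k\|\le\zeta_k\|d^k\|$. The changes in $P$ and $Q$ predicted by the subproblem are

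$$\dot P^k=P'(z^k)d^k+\xi^k,\qquad\dot Q^k=Q'(z^k)d^k+\xi^k .$$

**Lemma 3.4.** *For every $k$ there is a set $I_k$, containing $\bar\alpha(z^k)$ and disjoint from $\bar\gamma(z^k)$, such that*

$$F_{I_k}(z^k)+F_{I_k}'(z^k)d^k=-\xi^k,\qquad\|F_{I_k}(z^k)\|\le\|H^k\|.\tag{3.3}$$

*Moreover, for $0\le\lambda\le1$,*

$$\big\|\min\big(P(z^k)+\lambda\dot P^k,\ Q(z^k)+\lambda\dot Q^k\big)\big\|^2\le(1-\lambda)^2\|H^k\|^2+\lambda^2\big(\|\dot P^k\|^2+\|\dot Q^k\|^2\big).\tag{3.4}$$

*Proof.* Fix a row. Let $(a,\dot a)$ and $(b,\dot b)$ be the entries of $(P(z^k),\dot P^k)$ and $(Q(z^k),\dot Q^k)$ in that row, and put $\omega=\min(a,b)$. Writing $(c,\dot c)$ for either of these pairs, we claim:

(i) one of the pairs satisfies $c+\dot c=0$ and $|c|\le|\omega|$;

(ii) each pair with $c<0$ satisfies $c+\dot c\ge0$.

Both are read off from (2.1). In the rows of $L$ and $h$, the pairs coincide and $c+\dot c=0$. In the rows $\bar\alpha(z^k)\cup\bar\gamma(z^k)$, the smaller of $a,b$ satisfies $c+\dot c=0$, and the larger is nonnegative. In the rows $\bar\beta(z^k)$ we have $\min(a+\dot a,b+\dot b)=0$, and $|a|,|b|\le|\omega|$ because $a,b$ are equal or both negative.

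Choose in each row a pair as in (i), taking the one with smaller $c$ in the rows $\bar\alpha(z^k)\cup\bar\gamma(z^k)$. Let $I_k$ be the set of $i\in\{1,\dots,m\}$ for which $(b,\dot b)$ is chosen. Then (i) gives (3.3).

Now let $\omega_\lambda=\min(a+\lambda\dot a,b+\lambda\dot b)$. By (i), $\omega_\lambda\le(1-\lambda)|\omega|$. For a lower bound, consider either pair. If $c\ge0$, then $c+\lambda\dot c\ge-\lambda|\dot c|$. If $c<0$, then (ii) gives $c+\lambda\dot c\ge(1-\lambda)c\ge-(1-\lambda)|\omega|$. Hence

$$|\omega_\lambda|\le\max\{(1-\lambda)|\omega|,\ \lambda|\dot a|,\ \lambda|\dot b|\}.$$

Squaring and summing over the rows gives (3.4). □

**Lemma 3.5.** *Let Assumption A hold, let $z^*$ be regular, and take $U$ and $\kappa$ from Lemma 3.2. There are $\tau,c_0\in(0,1]$ such that, whenever $z^k\in U$ and $\zeta_k\le\tau$,*

$$\|d^k\|\le2\kappa\|H^k\|\qquad\text{and}\qquad\delta_k^2\ge c_0\theta_k .$$

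*Proof.* Let $z^k\in U$ and $\zeta_k\le1/(2\kappa)$. The set $I_k$ is admissible, so Lemma 3.2 and (3.3) give $\|d^k\|\le\kappa(\|H^k\|+\zeta_k\|d^k\|)$. Thus $\|d^k\|\le2\kappa\|H^k\|$. In particular, these $d^k$ are uniformly bounded, and $\dot P^k$ and $\dot Q^k$ are $O(\|H^k\|)$.

For $0<\lambda\le1$, Taylor's formula gives

$$P(z^k+\lambda d^k)=P(z^k)+\lambda\dot P^k+O\big(\lambda(\lambda+\zeta_k)\|H^k\|\big),$$

and likewise for $Q$. Since $\min$ is Lipschitz, (3.4) and the inequality $\sqrt{1+t}\le1+t/2$ yield

$$\|H(z^k+\lambda d^k)\|\le\big(1-\lambda+C_0\lambda(\lambda+\zeta_k)\big)\|H^k\|\tag{3.5}$$

for some constant $C_0\geq1$. We also have $\|H^k-H(z^k+\lambda d^k)\|\le C\lambda\|d^k\|$. After enlarging $C_0$, the denominator of $q_k(\lambda)$ is therefore at most $C_0\lambda^2\|H^k\|^2$.

Fix a power $\tau$ of $\rho$ with $\tau\le\min\{1/(2\kappa),1/(4C_0)\}$, and suppose $\zeta_k\le\tau$. Then (3.5) gives

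$$\|H^k\|-\|H(z^k+\tau d^k)\|\ge\tfrac{\tau}{2}\|H^k\|.\tag{3.6}$$

By the Cauchy–Schwarz inequality, the numerator of $q_k(\tau)$ is at least $\frac\tau2\|H^k\|^2$. So $q_k(\tau)\ge1/(2C_0\tau)\ge2$, and hence $\lambda_k\ge\tau$. The left side of (3.6) is then at most $C\tau\|d^k\|\le C\delta_k$, which proves the second inequality. □

*Proof of Theorem 3.1.* Suppose $\theta_k\not\to0$. By Lemma 3.1, $\inf_k\theta_k>0$, and therefore $\sum_k\delta_k^2<\infty$. Lemma 3.3 now gives $\liminf_k\zeta_k=0$ and $\eta_k-\zeta_k\to0$. This proves (1).

Suppose in addition that $K$ is as in (2), with regular accumulation point $z^*$. Then infinitely many $k$ satisfy $z^k\in U$ and $\zeta_k\le\tau$. Along these indices, Lemma 3.5 gives $\theta_k\le\delta_k^2/c_0\to0$, contradicting $\inf_k\theta_k>0$. This proves (2). The last assertion follows from (1), (2) and the boundedness of $\{z^k\}$. □

## 4. Superlinear Convergence

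We now add the following hypothesis.

**Assumption B.** The sequence $\{z^k\}$ converges to a regular point $z^*$.

The equation $H(z^*)=0$, which is also assumed in [17], follows from Assumptions A and B by Theorem 3.1. We keep $U,\kappa,\tau,c_0$ from Section 3.

If $I$ is admissible, then $F_I(z^*)=0$. Indeed, at a KKT point, $g_i(x^*)=0$ for $i\notin\gamma_+(z^*)$, and $u_i^*=0$ for $i\notin\alpha_+(z^*)$. Moreover, $H(z)=F_I(z)$ for $I=\{i:u_i>-g_i(x)\}$, and this set is admissible when $z\in U$. So Lemma 3.2 gives, for all $z\in U$ and all admissible $I$,

$$\|z-z^*\|\le\kappa\|F_I(z)\|,\qquad\|z-z^*\|\le\kappa\|H(z)\|.\tag{4.1}$$

**Lemma 4.1.** *Under Assumptions A and B, $\sum_k\delta_k<\infty$ and $\zeta_k\to0$.*

*Proof.* For large $k$, (4.1) and Lemma 3.1 give

$$\delta_k\le\kappa(\|H^k\|+\|H^{k+1}\|)\le C\sqrt{\theta_k}.\tag{4.2}$$

Hence $\delta_k^2\le C\min(\delta_k^2,\theta_k)$, which is summable. By Lemma 3.3, only $o(p)$ indices $k<p$ have $\zeta_k>\tau$. Thus, for large $p$, at least $p/2$ indices $k<p$ satisfy the hypotheses of Lemma 3.5.

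At these indices, (3.1) gives $\theta_{k+1}\le e^{\sigma_k-\epsilon c_0}\theta_k$. At all others, $\theta_{k+1}\le e^{\sigma_k}\theta_k$. Therefore $\theta_p\le\theta_0e^{\sigma-\epsilon c_0p/2}$ for large $p$. Now (4.2) gives $\sum_k\delta_k<\infty$, and then (3.2) gives $\sum_k\zeta_k^2<\infty$. □

**Theorem 4.1.** *Let Assumptions A0, A and B hold. Then $H(z^*)=0$, $\sum_k\|z^{k+1}-z^k\|<\infty$, $\lambda_k=1$ for all large $k$, and*

$$\lim_{k\to\infty}\frac{\|z^{k+1}-z^*\|}{\|z^k-z^*\|}=0 .$$

*Proof.* The first two assertions have already been proved. By Lemmas 4.1 and 3.5, $\|d^k\|\le2\kappa\|H^k\|$ for large $k$, and $H^k\to0$. So eventually $z^k+d^k\in U$ and $I_k$ is admissible. By (4.1), Taylor's formula and (3.3),

$$\|z^k+d^k-z^*\|\le\kappa\|F_{I_k}(z^k+d^k)\|\le\kappa\big(\zeta_k\|d^k\|+C\|d^k\|^2\big)=o(\|H^k\|).\tag{4.3}$$

Since $H$ is Lipschitz near its zero $z^*$, it follows that $\|H(z^k+d^k)\|=o(\|H^k\|)$. As $\sigma_k\to0$ and $\frac23<1$, the numerator and denominator of $q_k(1)$ are both $(1+o(1))\|H^k\|^2$. Hence $q_k(1)\to1>\frac12+\epsilon$, and $\lambda_k=1$ for large $k$. Finally, (4.3) and $\|H^k\|\le C\|z^k-z^*\|$ give $\|z^{k+1}-z^*\|=o(\|z^k-z^*\|)$. □

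## References

[1] C.G. Broyden, J.E. Dennis, Jr. and J.J. Moré, On the local and superlinear convergence of quasi-Newton methods, *Journal of the Institute of Mathematics and its Applications*, 12 (1973), 223-245.

[2] J.E. Dennis, Jr. and J.J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods, *Mathematics of Computation*, 28 (1974), 549-560.

[3] J.-P. Dussault, M. Frappier and J.Ch. Gilbert, Polyhedral Newton-min algorithms for complementarity problems, *Mathematical Programming* (2025), doi:10.1007/s10107-025-02219-y.

[4] A. Griewank, The "global" convergence of Broyden-like methods with a suitable line search, *Journal of the Australian Mathematical Society, Ser. B*, 28 (1986), 75-92.

[5] P.T. Harker and J.S. Pang, Finite-dimensional variational inequality and nonlinear complementarity problems: a survey of theory, algorithms and applications, *Mathematical Programming*, 48 (1990), 161-220.

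[6] C.M. Ip and J. Kyparisis, Local convergence of quasi-Newton methods for B-differentiable equations, *Mathematical Programming*, 56 (1992), 71-89.

[7] N.H. Josephy, Quasi-Newton methods for generalized equations, Technical Report 1966, Mathematics Research Center, University of Wisconsin, Madison, 1979.

[8] M. Kojima and S. Shindo, Extension of Newton and quasi-Newton methods to systems of $PC^1$ equations, *Journal of the Operations Research Society of Japan*, 29 (1986), 352-375.

[9] D.H. Li, Global convergence of nonsingular Broyden's methods for unconstrained optimizations, *Chinese Journal of Numerical Mathematics and Applications*, 17:4 (1995), 85-94.

[10] D.H. Li and M. Fukushima, A derivative-free line search and global convergence of Broyden-like method for nonlinear equations, *Optimization Methods and Software*, 13 (2000), 181-201.

[11] D.H. Li and M. Fukushima, Globally convergent Broyden-like methods for semismooth equations and applications to VIP, NCP and MCP, Technical Report 99017, Department of Applied Mathematics and Physics, Kyoto University, 1999.

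[12] D.H. Li, J.P. Zeng and S.Z. Zhou, A line search technique for nonlinear complementarity problems, ISOR'96 Conference, Guilin, China, 1996 (as cited in [17]).

[13] J.S. Pang, Newton's method for B-differentiable equations, *Mathematics of Operations Research*, 15 (1990), 311-341.

[14] J.S. Pang, A B-differentiable equation-based, globally and locally quadratically convergent algorithm for nonlinear programs, complementarity and variational inequality problems, *Mathematical Programming*, 51 (1991), 101-131.

[15] J.S. Pang and S.A. Gabriel, NE/SQP: a robust algorithm for the nonlinear complementarity problem, *Mathematical Programming*, 60 (1993), 295-337.

[16] D. Sun and J. Han, Newton and quasi-Newton methods for a class of nonsmooth equations and related problems, *SIAM Journal on Optimization*, 7 (1997), 463-480.

[17] Y.F. Yang and D.H. Li, Broyden's method for solving variational inequalities with global and superlinear convergence, *Journal of Computational Mathematics*, 18 (2000), 289-304.
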